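# Sample size thresholds for automatic grouping with binary predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression coefficients that share a value can be merged into one parameter, which suggests that $d$ coefficients in $K$ groups might be learned from far fewer than $d$ observations. We ask how many are needed when the predictors are binary, the groups and their values are unknown, no sparsity is assumed, and one design must serve all coefficient vectors.

For $2\le K=o(d)$, we show that identifiability under independent fair binary predictors has a sharp threshold at $n=4d\log K/(4\log K+\log d)$. If also $K\to\infty$, no binary design does asymptotically better. For fixed $K$, the sample size of the best design is determined only up to a factor of at most two. Above the threshold, exhaustive least squares has grouping consistency and the oracle property in the normal linear model, under a gap condition that holds for fixed gaps and noise level when $K=d^{o(1)}$. In contrast, if $K\log K=o(d)$, smooth-thresholding of a ridge or elastic net estimate misses almost every grouping until $n$ reaches about $(1-1/K)d$, whatever the design and tuning.

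**AMS 2000 subject classifications:** Primary 62J07; secondary 62K05, 60B20.

**Keywords and phrases:** Automatic grouping, binary design, coin weighing, identifiability, smooth-thresholding.

## 1. Introduction

Clinical and social data often contain many indicator variables, especially once interactions are included, and it is natural to expect that many of them have the same effect on the response. Ueki and Kawasaki [19] proposed to find such groups by smooth-thresholding an initial estimate. They single out binary predictors, for which merging coefficients amounts to counting the categories that apply. They prove grouping consistency and the oracle property in fixed dimension, and recommend an elastic net initial estimate [21] when parameters outnumber observations. In their simulations of that situation, all but four coefficients are zero. This paper studies how far the sample size can be lowered by grouping alone.

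Consider the model
$$y_i=\mu+\sum_{j=1}^dX_{ij}\theta_j+e_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $X_{ij}\in\{0,1\}$ and $\theta$ has at most $K$ distinct entries. With generic real predictors, about $2K$ observations would identify $\theta$ [13]. With binary predictors the relevant quantity is
$$N=N(d,K)=\frac{4d\log K}{4\log K+\log d}. \tag{1.2}$$
We prove that $N$ is the identifiability threshold for independent fair binary predictors whenever $2\le K=o(d)$, and for the best binary design if in addition $K\to\infty$. Thus $o(d)$ observations suffice for $K=d^{o(1)}$, about $2d/3$ are necessary and sufficient for $K\approx d^{1/2}$, and about $4d/5$ suffice for every $K=o(d)$. With normal errors and sufficiently separated group values, the same sample size gives grouping consistency and the oracle property. The procedure of [19] with its recommended initial estimate cannot attain this: for fixed $K$ it needs more observations by a factor of at least order $\log d$.

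The closest earlier results concern coin weighing, where the possible values are known. For $\theta\in\{0,1\}^d$, Erdős and Rényi [8] showed that asymptotically $d\log4/\log d$ binary rows are necessary and that $d\log9/\log d$ random rows suffice. Lindström [12] and Cantor and Mills [6] attained the lower bound. For the fixed alphabet $\{0,\dots,K-1\}$ the optimum is $2d\log K/\log d$ [12], asymptotically half of (1.2). Unknown real values are treated by Bshouty and Mazzawi [5], but for sparse vectors. General embedding bounds for unions of subspaces [2] require order $d\log K$ rows here, and linear programming recovers a two-valued vector with known values from about $d/2$ generic rows [14]. The statistical literature on grouping includes [3, 17, 11, 18]. We know of no earlier result that covers all real $K$-valued vectors with $o(d)$ binary observations, or that gives the threshold (1.2).

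Our proofs adapt several known techniques. The lower bound combines a two-digit expansion of integers with the entropy argument for coin weighing [15]. The upper bound follows the decomposition by least common denominators of Rudelson and Vershynin [16], with a logarithmic tolerance as in [20]. The converse for random designs uses a Fourier second moment calculation of the kind used for number partitioning [4]. The bound for smooth-thresholding applies a counting argument in the tradition of Cover [7], through a lemma of Haussler and Long [9]. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Grouping with binary predictors

The *grouping* of $\theta\in R^d$ is the partition of $\{1,\dots,d\}$ into sets of equal coefficients. For $2\le K\le d$, let $\Theta_K$ be the set of vectors with at most $K$ groups. Let $\Theta_{K,\Delta}$ consist of those whose distinct values differ by at least $\Delta>0$. We say that a design $X$ *identifies $K$ groups* if $\theta\mapsto X\theta$ is injective on $\Theta_K$.

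This property is necessary for uniformly consistent grouping. Suppose that $X$ is binary and $X\theta=X\theta'$ for distinct $\theta,\theta'\in\Theta_K$. We may assume that their groupings differ. Indeed, if the groupings agree, then $v=\theta-\theta'$ lies in $\Theta_K$ and we can use the pair $(v,0)$, unless $v$ is constant. In that case $X=0$ and any pair will do. After scaling, both vectors lie in $\Theta_{K,\Delta}$ for any prescribed $\Delta$. Every procedure then returns a wrong grouping with probability at least $1/2$ at one of them. This applies to any response model that depends on $\theta$ only through $X\theta$, including logistic regression.

A *random design* has independent entries equal to $0$ or $1$ with probability $1/2$. Limits are taken as $d\to\infty$, and $K$ and $n$ may depend on $d$.

### 2.2. Implementation

Write $\|\cdot\|$ for the Euclidean norm. To eliminate the intercept, put $\|z\|_c=\min_{a\in R}\|z-a\mathbf 1\|$. Given $K$ and $\Delta$, select the grouping of
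$$\tilde\theta\in\arg\min_{\theta\in\Theta_{K,\Delta}}\|y-X\theta\|_c, \tag{2.1}$$
and let $\hat\theta$ be the ordinary least-squares estimator, with intercept, under that grouping. The search in (2.1) is exhaustive. We use it to establish what is statistically possible and make no claim of computational efficiency.

### 2.3. Illustrative example

Let $K=3$. Every integer between $-4$ and $4$ is the difference of a number in $\{-3,0,3\}$ and a number in $\{-1,0,1\}$. Hence, if $X$ confuses two vectors in $\{0,1,2,3,4\}^d$, it also confuses two vectors with at most three groups. A design that identifies three groups must therefore distinguish $5^d$ integer vectors, although there are only $3^d$ ways to assign three labels. In general we have the following bound.

**Theorem 2.1.** *Let $q=\lceil K^2/2\rceil$. Every binary $n\times d$ design that identifies $K$ groups satisfies*
$$n\ge\frac{2d\log q}{\log(2q^2d)}.$$

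### 2.4. Choice of initial estimate

Smooth-thresholding [19] fuses $j$ and $k$ when $|\hat\theta^{\rm ini}_j-\hat\theta^{\rm ini}_k|^{1+\gamma}\le\lambda$, and takes the transitive closure. A fixed parameter $\theta_0=0$ may be added for variable selection. In either case, the initial estimates of different groups occupy disjoint intervals.

We consider initial estimates that satisfy
$$X^Ta\in\partial J(\hat\theta^{\rm ini})\quad\text{for some }a\in R^n, \tag{2.2}$$
where $J:R^d\to R$ is strictly convex and invariant under permutations of the coordinates. This is the stationarity condition when the penalty $J$ is added to a differentiable loss that depends on $\theta$ through $X\theta$. It covers the ridge penalty, and the elastic net with positive ridge parameter, in linear and generalized linear models.

Call a grouping *reachable* for $X$ if its groups occupy disjoint intervals for some $\hat\theta^{\rm ini}$ and some $J$ satisfying (2.2). An unreachable grouping is never selected, whatever the responses and tuning parameters.

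## 3. Analyzing the method

### 3.1. Critical sample size

The first result gives identifiability above $N$, in a quantitative form that also allows an unknown intercept.

**Theorem 3.1.** *Fix $0<\varepsilon\le1/5$. Let $2\le K=o(d)$ and $n\ge(1+\varepsilon)N$. With probability tending to one, a random design satisfies*
$$\|X(\theta-\theta')\|_c\ge d^{\varepsilon/5}K^{-2}\|\theta-\theta'\|\quad\text{for all }\theta,\theta'\in\Theta_K. \tag{3.1}$$
*In particular, it identifies $K$ groups.*

For random designs the threshold is sharp even when $K$ is fixed.

**Theorem 3.2.** *Fix $0<\varepsilon<1$. Let $2\le K=o(d)$ and $n\le(1-\varepsilon)N$. The probability that a random design identifies $K$ groups tends to zero.*

Let $n^*(d,K)$ be the least number of rows of a binary design that identifies $K$ groups. Since $\log q\sim2\log K$ as $K\to\infty$, Theorems 2.1 and 3.1 give the following.

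**Corollary 3.1.** *If $K\to\infty$ and $K=o(d)$, then*
$$n^*(d,K)=\{1+o(1)\}\frac{4d\log K}{4\log K+\log d}.$$
*For fixed $K\ge2$,*
$$2\log\lceil K^2/2\rceil-o(1)\le\frac{n^*(d,K)\log d}{d}\le2\log(K^2)+o(1).$$

We have not determined whether a specially constructed design can improve on a random one for fixed $K$. Note also that these results concern all of $\Theta_K$ at once. They give no lower bound for recovering a single vector that is fixed before the design is drawn.

### 3.2. Oracle property

The next theorem carries the conclusions of Theorems 3.1 and 3.2 of [19] down to the critical sample size, for the estimator of Section 2.2.

**Theorem 3.3.** *Fix $0<\varepsilon\le1/5$ and suppose that $X$ satisfies (3.1). Let the errors in (1.1) be independent $N(0,\sigma^2)$ variables, and assume that*
$$\Delta/\sigma\ge K^{5/2}d^{-\varepsilon/6}. \tag{3.2}$$
*Then, for all $d\ge d_0(\varepsilon)$ and every true vector $\theta^*\in\Theta_{K,\Delta}$, procedure (2.1) selects the true grouping with probability at least $1-2/d$. On that event, $\hat\theta$ equals the oracle least-squares estimator.*

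When $K=d^{o(1)}$, condition (3.2) eventually holds for any fixed $\Delta$ and $\sigma$. In that range, noise of constant level does not change the first-order sample size for a random design. By Section 2.1 and Theorem 3.2, uniform consistency fails below the threshold even without noise. We do not claim that (3.2) is the weakest possible gap condition.

### 3.3. Limit of smooth-thresholding

The following bound holds for every design, binary or not.

**Theorem 3.4.** *Let $X$ be a real $n\times d$ matrix. Form a grouping by giving the $d$ coefficients independent uniform labels in $\{1,\dots,K\}$. The probability that it is reachable for $X$ is at most*
$$K!\,P\{\mathrm{Bin}(d,1-1/K)\le n+K-1\}.$$
*If $n+K-1\le(1-1/K-\varepsilon)d$ with $\varepsilon>0$, this is at most $K!\exp(-2\varepsilon^2d)$.*

For fixed $\varepsilon$, the last bound tends to zero whenever $K\log K=o(d)$. For fixed $K$, smooth-thresholding with an initial estimate of the form (2.2) therefore needs at least about $(1-1/K)d$ observations, whereas about $4d\log K/\log d$ suffice for (2.1). A different tuning criterion cannot close this gap, because the true grouping is absent from the path. This is consistent with the simulations of [19], in which one group contains almost all coefficients.

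## Appendix

### Proof of Theorem 2.1

Suppose that $Xu=Xu'$ for distinct $u,u'\in\{0,\dots,q-1\}^d$. Since $2q-1\le K^2$, we can write
$$u_j-u_j'+q-1=Ka_j+b_j,\qquad a_j,b_j\in\{0,\dots,K-1\}.$$
The vectors with entries $\theta_j=Ka_j$ and $\theta_j'=q-1-b_j$ lie in $\Theta_K$ and satisfy $\theta-\theta'=u-u'$. This contradicts identifiability. Thus $X$ is injective on $\{0,\dots,q-1\}^d$.

Let $u$ be uniform on that set, so that $Xu$ has entropy $d\log q$. An integer random variable with variance $V$ has entropy at most $\frac12\log\{2\pi e(V+1/12)\}$. To see this, add an independent uniform variable on $(0,1)$ and use the maximal entropy property of the normal law. Each coordinate of $Xu$ has variance at most $d(q^2-1)/12$. By subadditivity of entropy,
$$d\log q\le\frac n2\log\frac{\pi e\,q^2d}{6}\le\frac n2\log(2q^2d).\qquad\square$$

### Proof of Theorem 3.1

Put
$$\ell=\log d,\qquad s=\lfloor d/\ell^3\rfloor,\qquad T=K^2d^{1/2},\qquad D_0=T^{1-\varepsilon/2}.$$
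Then $T\le d^{5/2}$, and (1.2) gives
$$N\log T=2d\log K,\qquad(d-N)\log T=\tfrac12d\log d. \tag{A.1}$$
Deleting rows cannot increase $\|Xv\|_c$, so we may take $n=\lceil(1+\varepsilon)N\rceil$. All inequalities below are for sufficiently large $d$. We have $d/\ell\le n\le d$. Also $K=o(n)$: this is clear if $K\le d^{1/2}$, and otherwise $N\ge2d/3$.

We show that, with probability tending to one, every unit vector $v\in\Theta_K-\Theta_K$ satisfies
$$\|Xv\|_c\ge n^{1/2}/D_0. \tag{A.2}$$
This implies (3.1), since $n^{1/2}/D_0\ge\ell^{-1/2}d^{\varepsilon/4}K^{-2}$.

*Step 1: nearly sparse vectors.* We use the following consequence of [1, Theorem 5.2]. If $B$ is an $n\times m$ matrix of independent fair signs and $k\log m=o(n)$, then with probability tending to one,
$$\tfrac12n^{1/2}\|w\|\le\|Bw\|\le\tfrac32n^{1/2}\|w\|$$
for every $w$ with at most $k$ nonzero entries.

Append a column of ones to the matrix $(2X_{ij}-1)$ and multiply the rows by independent fair signs. The result has independent sign entries. Taking $k=s+1$, we obtain $\frac14n^{1/2}\|w\|\le\|Xw\|_c\le n^{1/2}\|w\|$ for all $w$ with at most $s$ nonzero entries. Splitting a general vector into $\lceil d/s\rceil$ such pieces gives
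$$\|Xw\|_c\le\ell^2n^{1/2}\|w\|\quad\text{for all }w\in R^d. \tag{A.3}$$

For a unit vector $v$, let $v''$ be obtained by setting its $s$ largest entries in absolute value to zero. If $\|v''\|\le\ell^{-3}$, then
$$\|Xv\|_c\ge n^{1/2}\{(1-\ell^{-3})/4-\ell^{-1}\},$$
which implies (A.2).

For any unit vector define
$$D(v)=\min\{\tau\ge\ell^4:\operatorname{dist}(\tau v,Z^d)\le\ell\},$$
with value $\infty$ if the set is empty. Suppose that $\|v''\|>\ell^{-3}$. The entries of $v''$ are at most $s^{-1/2}$ in absolute value. For $\ell^4\le\tau\le s^{1/2}/2$, it follows that $\operatorname{dist}(\tau v,Z^d)\ge\tau\|v''\|>\ell$. Hence it remains to treat vectors with $D(v)\ge s^{1/2}/2$.

*Step 2: a single vector.* We claim that, for a fixed unit vector $v$ and $\ell^4\le D\le\min\{D(v),T\}$,
$$P\left(\|Xv\|_c\le\ell^4n^{1/2}/D\right)\le(\ell^9/D)^n. \tag{A.4}$$
Let $\xi$ be a row of $X$ and put $t=\ell^4/D$. For any real $a$, Fourier inversion gives
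$$E\exp\{-\pi(\xi^Tv-a)^2/t^2\}\le\int te^{-\pi t^2\tau^2}\prod_j|\cos(\pi\tau v_j)|\,d\tau.$$
The first factor in the integral is a probability density, and the product is at most $\exp\{-\operatorname{dist}(\tau v,Z^d)^2\}$. The regions $|\tau|<\ell^4$, $\ell^4\le|\tau|<D$ and $|\tau|\ge D$ contribute at most $2\ell^8/D$, $e^{-\ell^2}$ and $e^{-\pi\ell^8}$, respectively. Their sum is at most $3\ell^8/D$. By independence of the rows and Markov's inequality,
$$P(\|Xv-a\mathbf 1\|\le2tn^{1/2})\le(3e^{4\pi}\ell^8/D)^n.$$
The mean of the entries of $Xv$ lies in $[-d^{1/2},d^{1/2}]$, so it is within $t$ of one of at most $d^3$ fixed values of $a$. A union bound proves (A.4).

*Step 3: vectors with $D(v)\ge D_0$.* The set $\Theta_K-\Theta_K$ is a union of at most $K^{2d}$ subspaces of dimension at most $2K$. In each subspace, choose a maximal $d^{-3}$-separated subset of the unit vectors with $D(v)\ge D_0$. It has at most $(3d^3)^{2K}$ elements.

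Apply (A.4) with $D=D_0$ to all these points. By (A.1) and $K=o(n)$, the total failure probability is at most
$$K^{2d}(3d^3)^{2K}(\ell^9/D_0)^n\le\exp\left[n\log T\left\{\frac1{1+\varepsilon}-1+\frac\varepsilon2+o(1)\right\}\right]\to0.$$
By (A.3), every vector in this class then satisfies $\|Xv\|_c\ge n^{1/2}(\ell^4/D_0-\ell^2d^{-3})$, which implies (A.2).

*Step 4: vectors with $s^{1/2}/2\le D(v)<D_0$.* Cover them by $O(\ell)$ classes of the form $D\le D(v)<2D$, where $s^{1/2}/2\le D<D_0$. To each $v$ in a class assign an integer vector $p$ with $\|D(v)v-p\|\le\ell$. Then $\|p\|\le3D$.

If $v$ and $w$ receive the same $p$, then $\|D(v)v-D(w)w\|\le2\ell$. Hence $|D(v)-D(w)|\le2\ell$ and $\|v-w\|\le4\ell/D$. Choose one representative for each $p$ that occurs. The unit cubes centered at these $p$ lie in a ball of radius $3D+d^{1/2}/2$. The number of representatives is therefore at most
$$\left\{(2\pi e)^{1/2}\left(3Dd^{-1/2}+\tfrac12\right)\right\}^d\le(\ell^2Dd^{-1/2})^d.$$
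Apply (A.4) to each. By $N\le n\le d$ and (A.1), the failure probability is at most
$$(\ell^2Dd^{-1/2})^d(\ell^9/D)^n\le\ell^{11d}d^{-d/2}D_0^{d-N}=(\ell^{11}d^{-\varepsilon/4})^d.$$
This tends to zero after summing over the classes. By (A.3), every vector in the class then satisfies $\|Xv\|_c\ge n^{1/2}(\ell^4-4\ell^3)/D$. This implies (A.2) and completes the proof. $\square$

### Proof of Theorem 3.2

By passing to subsequences, we may assume that $K\to\infty$ or that $K$ is fixed. Theorem 2.1 settles the first case. Let $K$ be fixed, so that $n=o(d)$. Below, $c$ and $C$ denote positive constants depending only on $K$ and $\varepsilon$.

*Step 1: a set of differences.* Let $b$ be a large multiple of $K$. For $i=1,\dots,K$, put
$$\alpha_i=bK(2i-K-1),\qquad\beta_i=b(2i-K-1)+I(i=1).$$
The set $S=\{\alpha_i+\beta_j\}$ consists of $K^2$ distinct integers, and $S^d\subset\Theta_K-\Theta_K$. Its differences include the coprime numbers $2bK$ and $2b-1$.

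The uniform law on $S$ has mean $1/K$. Moving mass $O(1/b)$ from the largest element to the smallest gives a law $(\nu_a)_{a\in S}$ with mean zero. Fix $b$ so large that every $\nu_a$ is positive and the entropy is at least $(2-\varepsilon)\log K$.

Choose integers $m_a=\nu_ad+O(1)$ with $\sum m_a=d$ and $\sum am_a=0$. This is possible because the differences of $S$ have greatest common divisor one, so a bounded rounding error in $\sum am_a$ can be removed by boundedly many transfers between the counts. Let $\mathcal V$ be the set of vectors having $m_a$ entries equal to $a$ for every $a$. They have a common squared norm $Q$ of order $d$. It suffices to prove that $M=|\{v\in\mathcal V:Xv=0\}|$ is positive with probability tending to one.

*Step 2: first moment.* For $v,w\in\mathcal V$ and a row $\xi$ of $X$, put $p_1=P(\xi^Tv=0)$ and $p_2(v,w)=P(\xi^Tv=\xi^Tw=0)$. Since the entries of $v$ and $w$ sum to zero,
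$$p_1=\int_{-1/2}^{1/2}\prod_j\cos(\pi\tau v_j)\,d\tau,\qquad p_2=\iint_{[-1/2,1/2]^2}\prod_j\cos\{\pi(\tau v_j+\tau'w_j)\}\,d\tau\,d\tau'.$$
Let $\tau_0=1/(4\max_{a\in S}|a|)$. For $|\tau|\le\tau_0$, the inequality $\cos x\ge\exp(-x^2/2-x^4)$ on $|x|\le\pi/4$ shows that the first integrand is at least $\exp(-\pi^2Q\tau^2/2)(1-Cd\tau^4)$. For $\tau_0\le|\tau|\le1/2$, some $\tau a$ with $a\in S$ is not an integer. By compactness, the integrand there is at most $e^{-cd}$ in absolute value. Thus
$$p_1\ge(1-C/d)\{2/(\pi Q)\}^{1/2}. \tag{A.5}$$
We have $|\mathcal V|\ge K^{(2-\varepsilon)d-o(d)}$ and $\frac n2\log d\le2(1-\varepsilon)d\log K$. Consequently,
$$EM=|\mathcal V|p_1^n\ge K^{\varepsilon d-o(d)}. \tag{A.6}$$

*Step 3: second moment.* Fix $v\in\mathcal V$ and let $w$ be uniform on $\mathcal V$. By symmetry,
$$EM^2/(EM)^2=E_w\{p_2(v,w)/p_1^2\}^n. \tag{A.7}$$
Let $m_{aa'}$ count the indices with $(v_j,w_j)=(a,a')$, and put $r=v^Tw/Q$. Each $m_{aa'}$ is hypergeometric, so Hoeffding's inequality [10] gives
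$$P(|m_{aa'}-m_am_{a'}/d|>td)\le2e^{-2t^2d}.$$
Since $\sum am_a=0$, it follows that $P(|r|>t)\le Ce^{-cdt^2}$. As $n=o(d)$, integration yields $E_we^{nr^2}\to1$.

Call $w$ *regular* if $|r|\le1/2$ and $m_{aa'}\ge\nu_a\nu_{a'}d/2$ for all $a,a'$. Irregular vectors have probability at most $Ce^{-cd}$.

Suppose that $w$ is regular. If $\tau a+\tau'a'$ is an integer for all $a,a'\in S$, then taking differences shows that $\tau$ and $\tau'$ are integers. By compactness, the integrand of $p_2$ is at most $e^{-cd}$ in absolute value outside $[-\tau_0,\tau_0]^2$. Inside this square we use $0\le\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$. Together with (A.5), this gives
$$p_2\le\frac{2}{\pi Q(1-r^2)^{1/2}}+e^{-cd}\le p_1^2\exp(r^2+C/d).$$
Regular vectors therefore contribute at most $1+o(1)$ to (A.7).

For irregular $w$, call $(a,a')$ *frequent* if $m_{aa'}\ge\eta d$, where $\eta>0$ is a small constant. There are two cases.

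First suppose that two frequent pairs are linearly independent in $R^2$. Condition on the entries of $\xi$ outside the two corresponding index sets. The equations $\xi^Tv=\xi^Tw=0$ then prescribe the values of two independent binomial variables, each with at least $\eta d$ trials. Hence $p_2\le C/(\eta d)\le Cp_1^2/\eta$. These vectors contribute at most $Ce^{-cd}(C/\eta)^n=o(1)$ to (A.7).

Otherwise, all frequent pairs lie on one line through the origin. For small $\eta$, every element of $S$ is the first coordinate of a frequent pair and also the second coordinate of one. The line is therefore $a'=\rho a$ with $\rho S=S$, which forces $\rho=\pm1$. Thus $w$ agrees with $v$ or $-v$ outside at most $K^4\eta d$ indices. For small $\eta$ there are at most $K^{\varepsilon d/2}$ such vectors. Since $p_2\le p_1$, they contribute at most $K^{\varepsilon d/2}/EM=o(1)$, by (A.6).

We conclude that $P(M>0)\ge(EM)^2/EM^2\to1$. $\square$

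### Proof of Theorem 3.3

The set $\Theta_{K,\Delta}$ is closed. By (3.1), the minimum in (2.1) is attained, and least squares under any grouping with at most $K$ groups has a unique solution.

For each such grouping $G$, consider all $v=\theta-\theta'$ with $\theta$ constant on the groups of $G$ and $\theta'$ constant on the true groups. Let $\Pi_G$ be the orthogonal projection onto the space of the corresponding centered vectors $Xv$. Its rank is at most $2K$, so the error vector $e$ satisfies
$$P(\|\Pi_Ge\|^2>\sigma^2x)\le2^K\exp(-x/4).$$
For $m\ge1$, at most $\binom dmK^m\le d^{2m}$ of these groupings agree with the true one after some $m$ indices are deleted. With probability at least
$$1-\sum_{m\ge1}d^{2m}2^Kd^{-4Km}\ge1-2/d,$$
we therefore have
$$\|\Pi_Ge\|^2\le16\sigma^2Km\log d \tag{A.8}$$
for every $m$ and every such $G$.

Work on this event. Put $v=\tilde\theta-\theta^*$, let $G$ be the grouping of $\tilde\theta$, and let $m$ count the indices with $|v_j|\ge\Delta/2$. On the other indices $G$ agrees with the true grouping, because both vectors have gaps of at least $\Delta$. It suffices to show that $m=0$.

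Suppose that $m\ge1$. The inequality $\|e-Xv\|_c\le\|e\|_c$ gives $\|Xv\|_c\le2\|\Pi_Ge\|$. By (A.8), $\|Xv\|_c^2\le64\sigma^2Km\log d$. On the other hand, (3.1) and (3.2) give
$$\|Xv\|_c^2\ge d^{2\varepsilon/5}K^{-4}m\Delta^2/4\ge\sigma^2Km\,d^{\varepsilon/15}/4.$$
These bounds are incompatible for $d\ge d_0(\varepsilon)$. $\square$

### Proof of Theorem 3.4

A family $F\subset\{1,\dots,K\}^d$ *shatters* an index set $A$ if there are levels $l_j\in\{1,\dots,K-1\}$, $j\in A$, such that every subset of $A$ equals $\{j\in A:f_j>l_j\}$ for some $f\in F$.

**Lemma A.1** (Haussler and Long [9]). *If $F$ shatters no set of size greater than $m$, then $|F|\le\sum_{i=0}^m\binom di(K-1)^i$.*

For completeness, here is the induction. Let $F'$ be the projection of $F$ onto the first $d-1$ coordinates. Let $F_l$ consist of the elements of $F'$ that extend in $F$ both by $l+1$ and by some value at most $l$. Then $|F|=|F'|+\sum_{l=1}^{K-1}|F_l|$. No $F_l$ shatters a set of size greater than $m-1$, since the index $d$ could be added with level $l$. The bound follows from Pascal's identity.

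Now let $\theta=\hat\theta^{\rm ini}$ satisfy (2.2), and put $g=X^Ta$. If $\theta_j>\theta_k$, let $\theta'$ be obtained by exchanging these two entries. Symmetry and strict convexity give
$$0=J(\theta')-J(\theta)>g^T(\theta'-\theta)=-(g_j-g_k)(\theta_j-\theta_k).$$
Hence $g_j>g_k$. The groups of a reachable grouping therefore also occupy disjoint intervals in terms of $g$.

Let $F$ be the family of labelings $f$ for which there are $a\in R^n$ and $t_1,\dots,t_{K-1}\in R$ such that $(X^Ta)_j-t_l$ is positive when $f_j>l$ and negative when $f_j\le l$. By the preceding paragraph, every labeling with a reachable grouping becomes an element of $F$ after a permutation of the $K$ labels.

If $F$ shatters $A$, the linear forms $(a,t)\mapsto(X^Ta)_j-t_{l_j}$, $j\in A$, take all strict sign patterns. They are therefore linearly independent, and $|A|\le n+K-1$. By Lemma A.1, the probability of a reachable grouping is at most
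$$K!\,K^{-d}\sum_{i=0}^{n+K-1}\binom di(K-1)^i=K!\,P\{\mathrm{Bin}(d,1-1/K)\le n+K-1\}.$$
The last assertion follows from Hoeffding's inequality [10]. $\square$
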